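# Universality of Spectral Forgetting in Composite Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much excitation is retained when the excitation matrix of a composite learning scheme is kept bounded by attenuating its eigenvalues. We consider all continuous-time laws that act along the eigenvectors of this matrix, leave the eigenvalues below $\sigma_{\min}$ untouched, and keep every eigenvalue at most $\sigma_{\max}$. For $p$ parameters and $\kappa=\sigma_{\max}/\sigma_{\min}$, any two such laws driven by the same regressor yield matrices that agree, in the semidefinite order, up to a factor $O(\kappa^2p^2)$. This holds at all times and without any excitation condition, and the order is optimal for $\kappa,p\ge2$. Each of these matrices is also equivalent to the contraction achieved by the memoryless gradient estimator. For the law of Shen, Wang, Wen and Lü with fixed $\kappa$, the optimal factor in this equivalence has order $\log^2p$. The comparison extends to least-squares prediction errors. Finally, we give regressors with Gramian $\rho I$ on which every such law retains a smallest eigenvalue of order only $1/\rho$ as $\rho\to\infty$.

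## I. Introduction

Composite learning replaces persistent excitation (PE) by memory. For a regressor $\phi(t)\in\mathbb R^{p\times n}$, the excitation supplied up to time $t$ is
$$G(t)=\int_0^tA(\tau)\,d\tau,\qquad A=\phi\phi^T .$$
Since $G$ may grow without bound, the controller stores a linear regression equation $Z=W\theta$ whose excitation matrix obeys
$$\dot W=A-B,\qquad W(0)=0, \tag{1}$$
where $B\succeq0$ is a forgetting term. Excitation conditions are stated in terms of $G$, whereas the learning rate is set by $W$.

Shen, Wang, Wen and Lü [1] give each eigenvalue of $W$ its own forgetting factor, so that weak directions are protected. They observe that many other attenuation schemes share the qualitative properties of their design [1, Remark 3]. This raises a quantitative question: *how much does the retained excitation depend on the forgetting factors, and what does such a memory actually store?*

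### A. Literature Review

Concurrent learning [2] and composite learning [3] obtain parameter convergence from a finite interval of excitation, and scalar forgetting is used in [4]. Separate factors for the eigendirections of a covariance matrix go back to selective forgetting [5] and also appear in [6]. For the spectral law of [1], $W$ is bounded and has the same null space as $G$. The convergence rate in [1] involves the smallest positive eigenvalue of $W$, which is not estimated in terms of the regressor.

Recent eigenvalue bounds concern oblique directional forgetting, a different class from the one studied here. Those of [7] need no PE but start from a positive definite matrix. Those of [8], [9] assume finite excitation followed by PE in a fixed subspace. Each of these results treats one particular law. We know of no earlier comparison between spectral laws that is uniform in time and in the regressor.

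For the gradient estimator, a slowly turning regressor can freeze the estimation error [10], and the resulting worst-case rate in fixed dimension is determined in [11]. The transition matrix of this estimator is used as a regressor in [12]. In the related Gauss–Seidel and Kaczmarz iterations, triangular truncation causes a logarithmic dependence on the dimension [13], [14].

### B. Contributions

The contributions are as follows.

- All spectral laws with the same thresholds retain the same excitation from a given regressor, up to a factor $O(\kappa^2p^2)$. The forgetting factors may be discontinuous and may even depend on future data. The order is attained for $\kappa,p\ge2$.
- The retained excitation is identified with the solution of a linear equation, which measures the contraction of the gradient estimator. For fixed $\kappa>1$, the optimal two-sided factor has order $p^2$ over all spectral laws and order $\log^2p$ for the law of [1].
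- The factor $O(\kappa^2p^2)$ also compares the prediction errors of least-squares estimators with spectral forgetting, on arbitrary data. In addition, no spectral law avoids the loss caused by slow rotation, and this loss limits the closed-loop rate of the controller in [1].

Section II proves the comparison theorems and their optimality. Section III treats least squares, Section IV gives analytical examples, and Section V concludes.

**Notations.** The Euclidean and spectral norms are denoted by $|\cdot|$. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Functions of symmetric matrices are defined spectrally, and $x_+=\max(x,0)$. We write $\mathbb I=[-\frac12,\frac12]$ and $\mathbb D=\{s\in\mathbb C:|s|\le\frac12\}$.

## II. Universality of Spectral Forgetting

### A. Problem Formulation and Preliminaries

Let $\phi$ be measurable and locally bounded. It may be generated in closed loop. Fix $0<\sigma_{\min}<\sigma_{\max}$ and put $\kappa=\sigma_{\max}/\sigma_{\min}$.

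**Assumption 1.** The term $B\succeq0$ in (1) is locally integrable, and for almost every $t$:

**(a)** $BW=WB$ and $0\preceq W\preceq\sigma_{\max}I$;

**(b)** $B$ vanishes on the eigenspaces of $W$ with eigenvalue less than $\sigma_{\min}$.

A law satisfying Assumption 1 is called *spectral*. It is called *prompt* if, in addition,
$$B\succeq|A|\,(W-\sigma_{\min}I)_+^2/\sigma_{\max}^2 . \tag{2}$$
The main design of [1] is the prompt law
$$B=|A|\,(W-\sigma_{\min}I)_+/(\sigma_{\max}-\sigma_{\min}). \tag{3}$$

An instantaneous reduction of eigenvalues is represented by inserting a *pause*, during which $\phi=0$ and the eigenvalues decrease linearly. Thus the periodic clipping of [1, Remark 3], with level $\eta$, period $\Delta t$ and a bounded regressor, is spectral with $\sigma_{\min}=\eta$ and $\sigma_{\max}=\eta+\Delta t\sup|A|$.

Let $\Psi$ be the error transition matrix of the gradient estimator, $\dot\Psi=-A\Psi/\sigma_{\max}$ with $\Psi(0)=I$. Its contraction is measured by
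$$M=\frac{\sigma_{\max}}2\,(I-\Psi\Psi^T)\succeq0,\qquad \dot M=A-\frac{AM+MA}{\sigma_{\max}} . \tag{4}$$
The goal is to compare $W$ with $M$, and with the matrix $W'$ of any other spectral law, by constants that depend neither on $\phi$ nor on time.

Dividing $\phi$ by $\sqrt{\sigma_{\max}}$ divides $A,B,G,W,M$ by $\sigma_{\max}$. **In Lemma 3, Theorem 1 and all proofs we therefore take $\sigma_{\max}=1$ and write $\sigma=\sigma_{\min}=1/\kappa$.**

The first two lemmas are Bernstein's lemma and the two-constants theorem [15, Chs. 4–5]. They extend to functions with values in a complex Hilbert space by applying linear functionals.

**Lemma 1.** If a polynomial $q$ of degree at most $d$ satisfies $\|q\|\le m$ on $\mathbb I$, then $\|q\|\le(1+\sqrt2)^dm$ on $\mathbb D$.

**Lemma 2.** Let $f$ be analytic near $\mathbb D$, with $\|f\|\le m$ on $\mathbb I$ and $\|f\|\le Nm$ on $\mathbb D$, where $N\ge1$. Then $\|f(s)\|\le N^{8|s|/\pi}m$ on $\mathbb D$.

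The exponent bounds the harmonic measure of the arc of a half-disc, which equals $\frac2\pi\left|\arg\frac{1+2s}{1-2s}\right|$.

A *path* is a pair $(\zeta,g)$ with $g\in L^2([0,T];\mathbb R^n)$ and $\dot\zeta=\phi g$. The next lemma is an instance of the classical duality between estimation and quadratic control [16]. Its proof is in the Appendix.

**Lemma 3.** For $0<\epsilon\le1$, put $P=(W+\epsilon I)^{-1}$, $M_\epsilon=M+\frac{\epsilon}{1+\epsilon}\Psi\Psi^T$, and
$$\begin{aligned}
C_W&=\epsilon^{-1}|\zeta(0)|^2+\|g\|^2+\int_0^T\zeta^TPBP\zeta\,dt,\\
C_M&=\epsilon^{-1}|\zeta(0)|^2+\|g\|^2+\|\phi^T\zeta\|^2+|\zeta(T)|^2 .
\end{aligned}$$
Over the paths with $\zeta(T)=w$, we have $\min C_W=w^TP(T)w$ and $\min C_M=w^TM_\epsilon(T)^{-1}w$.

### B. Analysis of Stored and Forgotten Excitation

Along a path, the sum of the stored and the forgotten excitation is
$$E(t)=\zeta(t)^TW(t)\zeta(t)+\int_0^t\zeta^TB\zeta\,d\tau .$$
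The central estimate says that this sum is nearly independent of the law.

**Theorem 1.** *Under Assumption 1(a), every path on every interval $[0,T]$ satisfies*
$$\Big|\sqrt{E(T)}-\|\phi^T\zeta\|\Big|\le L\|g\| \tag{5}$$
*with $L=160p$. For a prompt spectral law, (5) also holds with $L=38\ln(64p)$.*

*Proof.* Put $R_s=(I+sW)^{-1}$ and
$$a=\phi^T\zeta,\qquad f(s)=\phi^TR_s\zeta,\qquad y(s)=\phi^TWR_s\zeta .$$
The functions $f$ and $y$ are analytic in $|s|<1$ with values in $L^2[0,T]$, and $f(s)=a-sy(s)$. Define
$$Y=\max_{s\in\mathbb I}\|y(s)\|,\qquad m^2=\|a\|^2+2\|g\|Y .$$
We bound $f$ accurately on $\mathbb I$, bound it crudely on $\mathbb D$, and then interpolate.

**(i) Real $s$.** Since $\frac d{dt}(WR_s)=R_s(A-B)R_s$, differentiation of $\zeta^TWR_s\zeta$ gives, for real $s>-1$,
$$(\zeta^TWR_s\zeta)(T)+\int_0^T\zeta^TR_sBR_s\zeta\,dt=\|f(s)\|^2+2\langle g,y(s)\rangle . \tag{6}$$
Taking $s=0$, also on the subintervals $[0,t]$, yields
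$$\big|E(T)-\|a\|^2\big|\le2\|g\|Y,\qquad E(t)\le m^2\quad(t\le T). \tag{7}$$
For $s\in\mathbb I$ we have $WR_s\preceq2W$. Because $B$ commutes with $W$, we also have $R_sBR_s\preceq4B$. The left side of (6) is therefore at most $4E(T)$, and
$$\|f(s)\|\le\sqrt5\,m,\qquad s\in\mathbb I . \tag{8}$$

**(ii) Complex $s$, general laws.** We show that
$$\|f(s)\|\le N\sqrt5\,m,\qquad s\in\mathbb D, \tag{9}$$
with $N=8^p$. The function
$$q(s)=\det(I+sW)f(s)=\phi^T\operatorname{adj}(I+sW)\zeta$$
is a polynomial of degree less than $p$ with coefficients in $L^2$. At all times, $2^{-p}\le|\det(I+sW)|\le(3/2)^p$ on $\mathbb D$. Hence (8) and Lemma 1 give (9), since $3(1+\sqrt2)<8$.

**(iii) Complex $s$, prompt laws.** We show that (9) now holds with $N=8\sqrt p$. Let $\Pi(t)$ be the spectral projection of $W(t)$ for $[0,\sigma)$.

Let $0\le k\le1$ be continuous and vanish on $[\sigma,\infty)$, and put $K(\lambda)=\int_0^\lambda k$. Assumption 1(b) gives $\frac d{dt}\operatorname{tr}K(W)=\operatorname{tr}(k(W)A)$. Letting $k$ increase to $1$ on $[0,\sigma)$, we obtain
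$$\int_0^T\operatorname{tr}(\Pi A)\,dt\le p . \tag{10}$$

For $s\in\mathbb D$ and $\lambda\in[0,1]$, write
$$\frac\lambda{1+s\lambda}=\frac{1+\sigma/2}{1+s\sigma}\cdot\frac\lambda{1+\lambda/2}+k_s(\lambda),\qquad
k_s(\lambda)=\frac{(\frac12-s)\lambda(\lambda-\sigma)}{(1+s\lambda)(1+\lambda/2)(1+s\sigma)} .$$
The first coefficient has modulus at most $3$, and $|k_s(\lambda)|\le4\lambda|\lambda-\sigma|$. By (8), $\|y(\frac12)\|=2\|a-f(\frac12)\|\le7m$. By (7) and (10),
$$\|\phi^T\Pi k_s(W)\zeta\|^2\le16\int_0^T\operatorname{tr}(\Pi A)\,\zeta^TW\zeta\,dt\le16pm^2 .$$
By (2) and (7),
$$\|\phi^T(I-\Pi)k_s(W)\zeta\|^2\le16\int_0^T|A|\,\zeta^T(W-\sigma I)_+^2\zeta\,dt\le16m^2 .$$
Thus $\|y(s)\|\le(25+4\sqrt p)m$. It follows that $\|f(s)\|\le m+\frac12\|y(s)\|\le16\sqrt p\,m$, which implies (9).

**(iv) Interpolation.** Let $s_0=\pi/(8\ln N)<\frac12$. By (8), (9) and Lemma 2, $\|f(s)\|\le\mathrm e\sqrt5\,m$ on $|s|=s_0$. Apply the maximum principle to $y(s)=(a-f(s))/s$ for $|s|\le s_0$, and use (8) on the rest of $\mathbb I$. This gives
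$$Y\le(1+\mathrm e\sqrt5)\,m/s_0\le19m\ln N .$$
Put $D=38\|g\|\ln N$, so that $2\|g\|Y\le Dm$. Then $m^2\le\|a\|m+Dm$, and hence $\sqrt{E(T)}\le m\le\|a\|+D$.

If $\|a\|\ge2D$, then (7) also gives
$$E(T)\ge\|a\|^2-D(\|a\|+D)\ge(\|a\|-2D)^2 .$$
So $\big|\sqrt{E(T)}-\|a\|\big|\le2D$ in all cases. Inserting the two values of $N$ proves (5). ∎

**Remark 1.** If $G(T)\preceq\sigma_{\min}I$ and $B=0$, the logarithmic case of (5) is a form of the rank-dependent triangular truncation bound used in [14]. Theorem 1 allows an unlimited amount of excitation to pass through the memory, with no growth of the constant. Commutation makes this possible by turning the single balance (1) into the family of estimates (8).

### C. Comparison of Forgetting Laws

**Theorem 2.** *Let $W$, $W'$ and $M$ be generated by the same regressor and thresholds, and let $L=160p$. The following hold at every time.*

***(i)*** *If $W$ satisfies Assumption 1(a), then $W\preceq2L^2M$.*

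***(ii)*** *If $W$ comes from a spectral law, then $M\preceq2\kappa^2L^2W$.*

***(iii)*** *If $W$ and $W'$ come from spectral laws, then $W\preceq5\kappa^2L^2W'$.*

*When the laws involved are prompt spectral laws, one may take $L=38\ln(64p)$.*

*Proof.* Fix $T$, $\epsilon\in(0,1]$ and a path, and write $E=E(T)$. Note that $L>150$. Since $P\succeq I/2$, Lemma 3 gives $|\zeta(T)|^2\le2C_W$, and commutation gives $B\preceq4PBP$. Hence $E\le6C_W$.

Under Assumption 1(b) we also have $PBP\preceq\kappa^2B$, so
$$C_W\le\epsilon^{-1}|\zeta(0)|^2+\|g\|^2+\kappa^2E . \tag{11}$$

**(i)** By (5), $\|\phi^T\zeta\|\le(\sqrt6+L)\sqrt{C_W}$. Therefore
$$C_M\le\big(3+(\sqrt6+L)^2\big)C_W\le2L^2C_W .$$
Minimizing over paths with a given endpoint yields $M_\epsilon^{-1}\preceq2L^2(W+\epsilon I)^{-1}$ at time $T$. Invert this inequality and let $\epsilon\to0$.

**(ii)** By (5), $\sqrt E\le(1+L)\sqrt{C_M}$. Then (11) gives $C_W\le2\kappa^2L^2C_M$, and we conclude as in (i).

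**(iii)** Applying (5) to both laws gives
$$\sqrt{E'}\le\sqrt E+2L\|g\|\le(\sqrt6+2L)\sqrt{C_W}.$$
Then (11) for $W'$ gives $C_{W'}\le5\kappa^2L^2C_W$, and we conclude as in (i). ∎

**Remark 2.** The result in [1, Theorem 1] identifies the null space of $W$. Theorem 2 determines $v^TWv$ for every $v$, and hence every eigenvalue, up to a factor independent of the data. In particular, $\lambda_{\min}(W)$ is comparable to $\sigma_{\max}(1-|\Psi|^2)$. Up to this factor, composite learning with a spectral memory reuses the contraction that the gradient estimator achieves in one pass. Part (i) needs no protected zone, so it also applies to any scalar forgetting $B=\beta(t)W$ that keeps $W\preceq\sigma_{\max}I$.

### D. Optimality of the Bounds

The extremal regressors trace closed loops at $J$ scales, each of which contributes the same signed area. Such accumulation of area is a familiar device in rough path theory [17]. Here forgetting allows one coordinate to serve all the loops of a scale.

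Let $b_1,b_2$ be the standard basis of $\mathbb R^2$. Let $h$ be the $1$-periodic function whose values on consecutive intervals of length $1/8$ are
$$b_1,\ b_2,\ -b_1,\ -b_2,\ -b_1,\ -b_2,\ b_1,\ b_2,$$
and let $H(t)=\int_0^tb_1^Th$. Then $H$ is $1$-periodic, $|h|=1$, and direct integration gives
$$\int_0^1h=\int_0^1t\,h=0,\qquad\int_0^1H=0,\qquad\int_0^1Hh=\frac{b_2}{32}. \tag{12}$$

For $0\le j<J$ and $0\le i<8^j$, let $\psi_{ji}(t)=8^{j/2}h(8^jt)$ on $[i8^{-j},(i+1)8^{-j})$, and let it vanish elsewhere. These functions are orthonormal in $L^2[0,1]$, since a coarser one is constant on the support of a finer one. For $c,\delta>0$, define
$$r(t)=b_1+c\delta\sum_{j<J}(Hh)(8^jt).$$
Then
$$\langle r,\psi_{ji}\rangle=0\ \text{ for all }j,i,\qquad\|r\|^2\ge1+(c\delta J/32)^2 . \tag{13}$$
Indeed, on the support of $\psi_{ji}$, the term $b_1$ and the coarser terms of $r$ are affine. The term of the same scale contributes a multiple of $\int_0^1H$. Each finer term has the same mean on all eight pieces on which $\psi_{ji}$ is constant. All these contributions vanish by (12). The norm bound follows from $\|r\|\ge|\int_0^1r|$.

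**Theorem 3.** *Let $n=2$, and take suprema over regressors, times and spectral laws for which the denominators are positive.*

***(i)*** *For $p\ge2$, $\ \sup\dfrac{\lambda_{\min}(W)}{\lambda_{\min}(M)}\ge1+\Big(\dfrac{(\kappa-1)(p-1)}{32\kappa}\Big)^2$.*

***(ii)*** *For $p\ge2$, $\ \sup\dfrac{\lambda_{\min}(W)}{\lambda_{\min}(W')}\ge1+\Big(\dfrac{(\kappa-1)(p-1)}{32}\Big)^2$.*

***(iii)*** *For $p\ge8$ and each fixed spectral law, including (3), $\ \sup\dfrac{\lambda_{\min}(W)}{\lambda_{\min}(M)}\ge1+\Big(\dfrac{\lfloor\log_8p\rfloor}{64\kappa}\Big)^2$.*

*Proof.* Each regressor begins with a loading phase, which excites only the first $p-1$ coordinates, one at a time and without forgetting. After it we restart the clock and use
$$\phi=\begin{bmatrix}\varphi\\ \epsilon r^T\end{bmatrix}\quad\text{on }[0,1],\qquad\epsilon\to0 .$$
In the *folded* version, $\varphi$ has the $J$ rows $\sqrt\delta\sum_i\psi_{ji}^T$. In the *unfolded* version, it has one row $\sqrt\delta\,\psi_{ji}^T$ for each pair $(j,i)$, padded with zero rows. In both versions $\varphi(t)^T\int_0^t\varphi b_1=\delta\sum_j(Hh)(8^jt)$. Consequently,
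$$\dot\xi=-c\varphi(\varphi^T\xi+r),\quad\xi(0)=0\qquad\Longrightarrow\qquad\varphi^T\xi+r=b_1, \tag{14}$$
since the solution is $\xi=-c\int_0^t\varphi b_1$.

**(i)** Take the folded version with $J=p-1$, $\delta=1-\sigma$ and $c=1$, and load $W(0)=\operatorname{diag}(\sigma I,0)$.

At time $t$, exactly one $\psi_{ji}$ of each scale is active. Let $\Gamma(t)$ be the Gram matrix in $L^2[0,t]$ of these $J$ functions multiplied by $\sqrt\delta$, together with $\epsilon r$. Define the *reset law* by $W=W(0)+\Gamma$.

Between the ends of the supports, $\dot W=A$. When the support of $\psi_{ji}$ ends, orthonormality and (13) show that the corresponding row of $\Gamma$ has diagonal entry $\delta$ and no other nonzero entry. This row then jumps to zero. So each jump lowers an eigenvalue of $W$ from $1$ to $\sigma$ along its eigenvector, and can be realized by a pause. Moreover, $\Gamma(t)$ is bounded above by the Gram matrix on $[0,1]$, which is $\operatorname{diag}(\delta I,\epsilon^2\|r\|^2)$. The law is therefore spectral for small $\epsilon$, and at the final time
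$$\lambda_{\min}(W)=\epsilon^2\|r\|^2 . \tag{15}$$

Let $v_0$ be the last coordinate vector. The loading phase leaves $\Psi v_0=v_0$, and pauses do not change $\Psi$. Writing $\Psi v_0=(\epsilon\xi,\eta)$ and $d=\varphi^T\xi+\eta r$, we have
$$\dot\xi=-\varphi d,\qquad\dot\eta=-\epsilon^2r^Td .$$
By (14) and continuous dependence on $\epsilon$, $d\to b_1$ uniformly. Thus
$$\lambda_{\min}(M)\le\tfrac12\big(1-|\Psi v_0|^2\big)=\epsilon^2\|d\|^2=\epsilon^2(1+o(1)). \tag{16}$$
Combining (13), (15) and (16) proves (i).

**(ii)** Use the same construction with $c=\kappa$, so that (15) still holds. For the second law, take $W'=\sigma I-(\sigma-\lambda)vv^T$ after loading, where
$$\dot v=-\frac{SAv}{\sigma-\lambda},\qquad\dot\lambda=v^TAv,\qquad S=I-vv^T,$$
with $v(0)=v_0$ and $\lambda(0)=0$. Then $|v|=1$, and differentiation gives $\dot W'=A-SAS$. The term $SAS\succeq0$ is supported on the eigenspace of the eigenvalue $\sigma$. So this law is spectral as long as $\lambda<\sigma$.

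With $v=(\epsilon\xi,\eta)$ and $d=\varphi^T\xi+\eta r$, the equations become
$$\dot\xi=-\frac{\varphi d-\epsilon^2|d|^2\xi}{\sigma-\lambda},\qquad\dot\eta=-\epsilon^2\,\frac{r^Td-|d|^2\eta}{\sigma-\lambda},\qquad\dot\lambda=\epsilon^2|d|^2 .$$
At $\epsilon=0$ they reduce to (14) with $c=1/\sigma$. Hence the solution exists on $[0,1]$ for small $\epsilon$, and $\lambda_{\min}(W')=\epsilon^2(1+o(1))$ at the final time. Since $c\delta=\kappa-1$, (13) and (15) prove (ii).

**(iii)** Take the unfolded version with $J=\lfloor\log_8p\rfloor$, $\delta=\sigma/2$ and $c=1$. It has $(8^J-1)/7\le p-1$ nonzero rows. Load the coordinates of the zero rows to the level $\delta$. The final Gramian is $G=\operatorname{diag}(\delta I,\epsilon^2\|r\|^2)\prec\sigma I$. Since $W\preceq G$, Assumption 1(b) forces $B=0$. Thus (15) holds, and (16) is proved as before. ∎

**Remark 3.** The optimal constant in Theorem 2(iii) therefore has order $\kappa^2p^2$ for $\kappa,p\ge2$. For fixed $\kappa$, the least $\Lambda$ that guarantees $M/\Lambda\preceq W\preceq\Lambda M$ has order $p^2$ over all spectral laws, and order $\log^2p$ for (3). Part (iii) involves no forgetting and is a continuous-time counterpart of the example in [13]. The reset law obtains the same effect in exponentially fewer dimensions. The numerical constants are not optimized, and we do not claim that Theorem 2(ii) alone is sharp.

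## III. Least Squares With Spectral Forgetting

Theorem 1 also applies to continuous-time least squares with eigenvalue-wise forgetting in the spirit of [5], [6]. For an arbitrary locally square-integrable output $z(t)\in\mathbb R^n$, consider
$$\dot{\hat\theta}=W^{-1}\phi\nu,\qquad\nu=z-\phi^T\hat\theta,\qquad\dot W=A-B,\qquad W(0)=\sigma_{\min}I, \tag{17}$$
where $B\succeq0$ is locally integrable, $BW=WB$, and $\sigma_{\min}I\preceq W\preceq\sigma_{\max}I$. The choice $B=A$ gives the gradient estimator with gain $1/\sigma_{\min}$. No model is assumed for $z$, so disturbances and varying parameters are allowed.

**Theorem 4.** *Any two estimators (17) with the same thresholds, data and initial estimate satisfy*
$$\|\nu\|^2\le5\kappa^2(160p)^2\|\nu'\|^2$$
*on every interval $[0,T]$. For $n=2$, there are data and a law for which $\|\nu\|^2/\|\nu'\|^2\ge1+((\kappa-1)p/32)^2$, where $\nu'$ is the error of the gradient estimator.*

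*Proof.* Scale $z$ in the same way as $\phi$. By subtracting $\phi^T\hat\theta(0)$ from $z$, we may assume $\hat\theta(0)=0$. With $P=W^{-1}$, every path satisfies
$$\frac d{dt}\big(\zeta^TP\zeta-2\zeta^T\hat\theta\big)=|g|^2+\zeta^TPBP\zeta-2g^Tz+|\nu|^2-|g-\phi^TP\zeta-\nu|^2 .$$
The last square vanishes along the backward solution of $\dot\zeta=AP\zeta+\phi\nu$. Integration therefore gives
$$\|\nu\|^2=\max_{\zeta(T)=0}\big(2\langle g,z\rangle-C\big),\qquad C=\kappa|\zeta(0)|^2+\|g\|^2+\int_0^T\zeta^TPBP\zeta\,dt . \tag{18}$$

Prepend a loading phase from $W=0$ to $W=\sigma I$, with $B=0$ and $g=0$. Theorem 1 then applies to both laws, with $L=160p$ and $E=\int\zeta^TB\zeta$. Since $B\preceq PBP\preceq\kappa^2B$, we get
$$\sqrt{E'}\le\sqrt E+2L\|g\|\le(1+2L)\sqrt C,$$
and hence $C'\le C+\kappa^2E'\le5\kappa^2L^2C$. Rescaling the path in (18) proves the inequality.

For the lower bound, take the folded $\varphi$ as the whole regressor, with $J=p$, $c=\kappa$ and $\delta=1-\sigma$. Take $z=r$, with $z=0$ during pauses. By (14), the gradient estimator has $\nu'=b_1$, so $\|\nu'\|=1$.

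For the reset law, use the path $g=r$, $\zeta=\int_0^t\varphi r$ in (18). By (13), $\zeta$ vanishes at both ends, and each coordinate vanishes whenever it is reset. Thus $B\zeta=0$ and $C=\|r\|^2$, so $\|\nu\|^2\ge\|r\|^2$. Now apply (13). ∎

## IV. Analytical Examples

By Theorem 2, a spectral memory inherits the freezing of the gradient estimator described in [10], [11]. This section quantifies the loss through explicit estimates in place of simulations.

### A. A Slowly Rotating Regressor

**Theorem 5.**

***(i)*** *Every spectral law satisfies $W\succeq G\big/\big(1+|G|\operatorname{tr}G/\sigma_{\min}^2\big)$.*

***(ii)*** *If $\phi=(\cos\alpha,\sin\alpha)^T$ with $\alpha$ locally Lipschitz, then Assumption 1(a) implies $\lambda_{\min}(W(T))\le48\sigma_{\max}^2\|\dot\alpha\|^2$.*

*Proof.* **(i)** Take the path $\zeta=G(t)v$, $g=\phi^Tv$, and put $w=\zeta(T)$. Then
$$\|g\|^2=v^Tw,\qquad|\zeta(t)|^2\le|G(T)|\,v^Tw,\qquad\int_0^T\operatorname{tr}B\,dt\le\operatorname{tr}G(T).$$
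Lemma 3 and $PBP\preceq\kappa^2B$ give $w^TPw\le(1+\kappa^2|G|\operatorname{tr}G)\,v^Tw$ at time $T$. Combine this with $(v^Tw)^2\le v^T(W+\epsilon I)v\cdot w^TPw$ and let $\epsilon\to0$.

**(ii)** After normalization, $\zeta=(-\sin\alpha,\cos\alpha)^T$ and $g=-\sqrt{\sigma_{\max}}\,\dot\alpha$ form a path with $\phi^T\zeta=0$, where $\sigma_{\max}$ is the original threshold. In dimension two, $\operatorname{adj}(I+W)=(1+\operatorname{tr}W)I-W$. Hence
$$-f(1)=y(1)=y(0)/\Delta,\qquad\Delta=\det(I+W)\in[1,4].$$
The left side of (6) at $s=1$ is at most its value at $s=0$, which is $E(T)=2\langle g,\Delta y(1)\rangle$. So $\|y(1)\|^2\le2\langle g,(\Delta-1)y(1)\rangle$, which gives $\|y(1)\|\le6\|g\|$. Therefore $\lambda_{\min}(W(T))\le E(T)\le48\|g\|^2$. Undoing the normalization completes the proof. ∎

**Case A. I.** Let $\alpha=\pi t/(2\rho)$ on $[0,2\rho]$. Then $G(2\rho)=\rho I$, while every spectral law satisfies
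$$\frac{\rho}{1+2\rho^2/\sigma_{\min}^2}\le\lambda_{\min}(W(2\rho))\le\frac{24\pi^2\sigma_{\max}^2}{\rho}. \tag{19}$$
The excitation retained in the weakest direction thus tends to zero as the supplied excitation grows, although no weak eigenvalue is ever attenuated. The quadratic loss in Theorem 5(i) is therefore unavoidable.

**Case A. II.** Let $\alpha=\epsilon(1+t)^{1/3}$ with $\epsilon>0$. Integration by parts gives $G(t)=\frac t2I+O(t^{2/3})$. Nevertheless, $\lambda_{\min}(W(t))\le16\sigma_{\max}^2\epsilon^2$ for all $t$, under every spectral law.

**Remark 4.** Commutation cannot be omitted from Theorem 2(i). In Case A. I with $\rho\ge\sigma_{\max}$, the choice $B=(1-\sigma_{\max}/\rho)A$ ends with $W=\sigma_{\max}I$. However, $\lambda_{\min}(M)=O(1/\rho)$ by (19) and Theorem 2(ii). On this regressor, down-weighting the incoming data outperforms every spectral law by an unbounded factor.

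### B. A First-Order Adaptive Control System

For $\dot x=u+\phi(x)^T\theta$, the controller of [1] with the law (3) gives the error system
$$\dot e=-k_ee+\phi(x)^T\tilde\theta,\qquad\dot{\tilde\theta}=-\gamma\phi(x)e-\gamma k_\theta W\tilde\theta+\mu W^\perp\hat\theta . \tag{20}$$
Here $e=x-x_r$, $\tilde\theta=\theta-\hat\theta$, the gains are positive, and $W^\perp$ projects onto the null space of $W$.

Take $\phi(x)=(\cos x,\sin x)^T$ for $x\le\pi$ and $\phi(x)=(-(\pi+1-x)_+,0)^T$ for $x\ge\pi$. Let $x_r$ rise linearly from $0$ to $\pi$ on $[0,2\rho]$, continue at unit speed until $T=2\rho+2$, and then rest. Along the reference, $G(T)\succeq\rho I$.

**Corollary 1.** *If $|(e,\tilde\theta)(t)|\le\chi\exp(-\omega t)|(e,\tilde\theta)(0)|$ for all $t\ge0$ and all sufficiently small initial errors, with constants $\chi$ and $\omega$, then $\omega\le24\pi^2\gamma k_\theta\sigma_{\max}^2/\rho$.*

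*Proof.* Let $W^0$ be the matrix generated by $\phi(x_r)$. The path in the proof of Theorem 5(ii), continued with $g=0$ after time $2\rho$, still satisfies $\phi^T\zeta=0$. So $\lambda_{\min}(W^0(T))$ obeys the upper bound in (19).

For small initial errors, $x$ is initially strictly increasing. Hence $G(t)\succ0$ for $t>0$, and Theorem 5(i) gives $W^\perp=0$. It follows that $e^2+|\tilde\theta|^2/\gamma$ is nonincreasing.

Now multiply a fixed initial error by $\epsilon\to0$. Then $\phi(x)\to\phi(x_r)$ and $W\to W^0$ on compact intervals, since $\phi$ and (3) are locally Lipschitz. The errors divided by $\epsilon$ converge to a solution of (20) with coefficients $\phi(x_r)$ and $W^0$ and no $\mu$-term. This linear system inherits the assumed estimate. Its transition matrix on $[0,T]$ is invertible, and after $T$ it satisfies $\dot{\tilde\theta}=-\gamma k_\theta W^0(T)\tilde\theta$. Therefore $\omega\le\gamma k_\theta\lambda_{\min}(W^0(T))$. ∎

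This is consistent with [1, Theorem 2], whose rate depends on $W$. It shows that a lower bound on $G$, however large, does not by itself guarantee any fixed rate.

## V. Conclusion

For a given regressor and thresholds, the choice of spectral forgetting factors changes the retained excitation by at most $O(\kappa^2p^2)$, and this order is attained for $\kappa,p\ge2$. Up to factors independent of the data, every spectral law stores the contraction of the gradient estimator. Consequently, no spectral law prevents the loss caused by slowly rotating regressors. The best numerical constants, and the optimal factor between two prompt laws, remain open.

## Appendix

*Proof of Lemma 3.* If a symmetric matrix $X$ solves $\dot X=Q-XAX$, then every path satisfies
$$\frac d{dt}\zeta^TX\zeta=|g|^2+\zeta^TQ\zeta-|g-\phi^TX\zeta|^2 .$$
The last term vanishes along the backward solution of $\dot\zeta=AX\zeta$, $\zeta(T)=w$. Hence
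$$w^TX(T)w=\min_{\zeta(T)=w}\Big(\zeta(0)^TX(0)\zeta(0)+\|g\|^2+\int_0^T\zeta^TQ\zeta\,dt\Big).$$
For the first formula, take $X=P$ and $Q=PBP$. For the second, note that $M_\epsilon\succ0$ solves the differential equation in (4). Thus $X=M_\epsilon^{-1}-I$ solves $\dot X=A-XAX$ with $X(0)=I/\epsilon$. Adding $|w|^2$ to both sides completes the proof. ∎
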